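\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\ez}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Generalized sparsity and RIP: A short proof]{Restricted isometry property for generalized sparsity: A short proof by lower envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Junge and Lee derives the restricted isometry property (RIP) of independent vector-valued measurements from an entropy condition on the convex set that defines the sparsity model. We give a short proof of this theorem in its full generality. We estimate the norm of the measurements instead of its square, and we approximate the squared measurements by their lower envelopes instead of by points of a net. This removes the random radius from the usual argument, together with the steps needed to control it. No result on suprema of stochastic processes is quoted. The proof also yields a stronger conclusion, which covers all sparsity levels on one event.
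\end{abstract}

\maketitle

\section{Introduction}

A linear map has the \emph{restricted isometry property} (RIP) if it almost preserves the length of every sparse vector. Many guarantees in compressed sensing and dimensionality reduction rest on this property. For a partial Fourier operator it was established by Cand\`es and Tao \cite{CT}, and their estimate was improved by Rudelson and Vershynin \cite{RV}. Junge and Lee \cite[Theorem~2.1]{JL} extended the latter result to vector-valued measurements and to sparsity models given by an arbitrary symmetric convex set.

Let us recall how results of this kind are obtained. Rudelson and Vershynin bound the expected restricted isometry constant by symmetrization and Dudley's inequality (see \cite{GMPT} for general function classes). A concentration inequality for empirical processes then supplies the tail \cite{Rau,vdG}. Dirksen \cite[Section~4]{Dir} merged these two stages by means of a moment version of generic chaining. His is the simplest earlier argument that we know, and the proof in \cite{JL} follows it. Finer methods save logarithmic factors for the $\ell_1$ model \cite{Bou,HR,BDJR,BIK}, but they use the structure of that model and do not give the general theorem.

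In this paper we prove the theorem of Junge and Lee directly from the inequalities of Khintchine and Markov. This is made possible by the two changes described below.

\subsection{Symmetrization of norms}
Let $v_1,\dots,v_m$ be the measurement maps and put $R(x)^2=\sum_j\|v_j(x)\|_2^2$. The usual proof symmetrizes $R(x)^2-\ez R(x)^2$. The resulting process $\sum_j\eps_j\|v_j(x)\|_2^2$ is subgaussian for a metric that contains the random radius $\sup_xR(x)$. One applies the generic chaining theorem and passes from the $\gamma_2$ functional to Dudley's integral and then to entropy numbers. The radius is still unknown at this point. It is split off by the Cauchy--Schwarz inequality and bounded in terms of the restricted isometry constant itself. This gives a quadratic inequality for the moments, whose solution is finally converted into a tail with two regimes.

We symmetrize $R(x)-(\ez R(x)^2)^{1/2}$ instead. This takes no more work, and it leads to the self-normalized process
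\begin{equation}\label{selfnorm}
\frac{1}{R(x)}\sum_{j=1}^m\eps_j\|v_j(x)\|_2^2 .
\end{equation}
We will bound \eqref{selfnorm} by the entropy numbers alone, so that no inequality remains to be solved. The use of a denominator that is invariant under exchanges between two samples goes back to the relative deviation inequality of Vapnik and Chervonenkis \cite{VC}. It was developed by Panchenko \cite{Pan1,Pan2}. In particular, \cite{Pan1} combines it with chaining under a uniform $L_2$ entropy condition and obtains the tail from a concentration inequality of Talagrand.

\subsection{Lower envelopes}
A point $y$ of an $\ell_\infty$-net that is close to $x$ may have $R(y)$ much larger than $R(x)$. This is how the radius enters the usual proof. We therefore do not select a point from each cell of a cover. We take the coordinatewise infimum of the vectors $(\|v_j(y)\|_2^2)_{j}$ over the cell. There is still only one approximant per cell, and its error at $x$ is now controlled by $R(x)$ itself. A single telescoping sum then bounds \eqref{selfnorm}.

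This sum is an elementary form of chaining, and we write it out in full. Approximation from below is familiar from bracketing entropy \cite{Oss}. The estimate of a difference of squares through the $\ell_\infty$ distance comes from \cite{RV}, and the idea of starting the chain at a level that depends on the moment is taken from \cite{Dir}. Our contribution is the observation that lower envelopes give precisely the self-normalized estimate which the symmetrization of norms requires.

\subsection{Main results}
The general statement is Theorem~\ref{main}, which contains \cite[Theorem~2.1]{JL}. Here we illustrate the form of our estimate with the group structured measurements of \cite{JL}. The entropy sum $\E_{2,1}$ is defined in Section~\ref{sec:setup}.

\begin{theorem}[Group action]\label{group}
Let $K\subset\ell_2^N$ be the unit ball of an $N$-dimensional Banach space $X$, invariant under an isotropic affine representation $\sigma$ of a compact group $G$. Suppose that $\E_{2,1}(v)\le L\|v\|$ for all $v:X\to\ell_\infty^m(\ell_2^d)$. Let $u:X\to\ell_2^d$ satisfy $\mathrm{tr}(u^*u)=N$, let $g_1,\dots,g_m$ be independent and Haar distributed, and let $0<\zeta<1$. Then with probability at least $1-\zeta$, all $x\in X$ satisfy
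\[
\Big|\Big(\frac1m\sum_{j=1}^m\|u(\sigma(g_j)x)\|_2^2\Big)^{1/2}-\|x\|_2\Big|
\le \frac{56\,\|u\|\,\big(3L+\sqrt{\ln(\zeta^{-1})}\big)}{\sqrt m}\,\|x\|_X .
\]
\end{theorem}

No sparsity level appears here, and the RIP at any level follows by squaring. Estimates of this form are known for matrices with subgaussian rows \cite{LMPV}. Related one-sided bounds are obtained in learning theory by localization \cite{SST}.

\subsection{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean norm, and $\|Z\|_{L_r}=(\ez|Z|^r)^{1/r}$. Scalars may be real or complex, and $0/0$ means $0$. As in \cite{JL}, suprema of random variables are taken to be measurable, which is automatic when $X$ is separable. The vector $\eps=(\eps_j)_{1\le j\le m}$ consists of independent uniform signs and is independent of everything else. We use Khintchine's inequality (see e.g., \cite[Chapter~8]{FR}) in the form
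\begin{equation}\label{khin}
\|\langle\eps,h\rangle\|_{L_r}\le\sqrt r\,\|h\|_2,\qquad h\in\mathbb{R}^m,\ r\ge2 .
\end{equation}

\subsection{Organization}
Section~\ref{sec:method} states the main theorem, and its entire proof is in Section~\ref{sec:proof}. In Section~\ref{sec:group} we specialize to group actions.

\section{Lower envelope method}\label{sec:method}

We first fix the setting, which is that of \cite{JL}, and then give the proof.

\subsection{RIP for a general sparsity model}\label{sec:setup}
Let $H$ be a Hilbert space and let the symmetric convex set $K\subset H$ be the unit ball of a Banach space $X$. For $s>0$, the $(K,s)$-sparse vectors and the normalized ones among them form the sets
\[
\Gamma_s=\{x\in X \mid \|x\|_X\le\sqrt s\,\|x\|_H\},\qquad
K_s=\{x\in\Gamma_s\mid\|x\|_H=1\}.
\]
Bounded linear maps $v_1,\dots,v_m:X\to\ell_2^d$ define the composite map $v=(v_j)_{1\le j\le m}:X\to\ell_\infty^m(\ell_2^d)$, whose norm is $\|v\|=\max_j\|v_j\|$. The measurement operator is $A=m^{-1/2}(v_j)_{1\le j\le m}$, with values in the Euclidean space $\ell_2^m(\ell_2^d)$.

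The entropy number $e_l(v)$ is the least $\rho\ge0$ such that $2^{l-1}$ closed balls of radius $\rho$ in $\ell_\infty^m(\ell_2^d)$ cover $v(K)$. Since $v(K)$ is a bounded subset of a finite dimensional space, the least value exists and $e_l(v)$ decreases to $0$. By symmetry $e_1(v)=\|v\|$, so that
\[
\E_{2,1}(v):=\sum_{l=1}^\infty\frac{e_l(v)}{\sqrt l}\ \ge\ \|v\| .
\]
Let $1\le p\le2$ and let $\alpha_d$ be a nonnegative $1$-homogeneous function on the bounded maps from $X$ to $\ell_2^d$. Put $e(2)=3$ and $e(p)=1$ for $p<2$. Following \cite{JL}, the set $K$ has \emph{entropy type} $(p,\alpha_d)$ with constant $M_{p,\alpha_d}(K)$ if all composite maps satisfy
\begin{equation}\label{type}
\E_{2,1}(v)\le M_{p,\alpha_d}(K)\,m^{1/2-1/p}(1+\ln m)^{e(p)/2}\max_{1\le j\le m}\alpha_d(v_j).
\end{equation}

\begin{theorem}\label{main}
Let $K$ have entropy type $(p,\alpha_d)$. Let $v_1,\dots,v_m:X\to\ell_2^d$ be independent random maps with $\ez v_j^*v_j=\Phi$ for all $j$, where $\|\Phi:H\to H\|\le1$. Let $\delta>0$, $0<\zeta<1$ and $c=200^2$. Suppose that
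\begin{align}
\frac{m^{1/p}}{(1+\ln m)^{e(p)/2}}
&\ge c\,M_{p,\alpha_d}(K)\sqrt s\,\delta^{-1}\sup_{k\in\mathbb{N}}\Big(\ez\max_{1\le j\le m}\alpha_d(v_j)^{2k}\Big)^{1/2k},\label{cond1}\\
m&\ge c\,\delta^{-2}s\ln(\zeta^{-1})\sup_{k\in\mathbb{N}}\Big(\ez\max_{1\le j\le m}\|v_j\|^{2k}\Big)^{1/k}.\label{cond2}
\end{align}
Then with probability at least $1-\zeta$,
\begin{equation}\label{normdev}
\Big|\|Ax\|_2-\langle x,\Phi x\rangle^{1/2}\Big|\le\frac{\delta}{3\sqrt s}\,\|x\|_X\qquad\text{for all }x\in X .
\end{equation}
On this event $A$ has the RIP on $\Gamma_s$ with constant $\delta$, that is,
\begin{equation}\label{rip}
\sup_{x\in K_s}\Big|\|Ax\|_2^2-\langle x,\Phi x\rangle\Big|\le\max(\delta,\delta^2).
\end{equation}
\end{theorem}

The assertion \eqref{rip} is \cite[Theorem~2.1]{JL}, with the same hypotheses and an explicit constant.

\begin{rem}{\rm
The proof needs \eqref{cond1} and \eqref{cond2} only for the single moment $k=\lceil\ln(\zeta^{-1})\rceil$, so unbounded maps are allowed. It uses \eqref{type} once, for the given $m$. We have kept the exponent $1/2-1/p$ as it is printed in \cite{JL}. The estimates in \cite[Section~3.3]{JL} produce the exponent $1/p-1/2$ instead. With that convention the same proof applies, and $m^{1-1/p}$ replaces $m^{1/p}$ in \eqref{cond1}.}
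\end{rem}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}
For $x\in K$ let $\beta(x)\in\mathbb{R}^m$ have the coordinates $\beta_j(x)=\|v_j(x)\|_2^2$, and put
\[
R(x)=\Big(\sum_{j=1}^m\beta_j(x)\Big)^{1/2},\qquad
W=\sup_{x\in K}\frac{|\langle\eps,\beta(x)\rangle|}{R(x)} .
\]
We begin with the case where only the signs are random.

\begin{lemma}\label{envelope}
For fixed maps $v_1,\dots,v_m$ and every integer $k\ge1$,
\[
\|W\|_{L_{2k}}\le14\big(\sqrt k\,\|v\|+2\,\E_{2,1}(v)\big).
\]
\end{lemma}

\begin{proof}
Let $\rho_0=\|v\|$ and $\rho_n=e_{2^nk}(v)$ for $n\ge1$, so that $\rho_n$ decreases to $0$. For each $n\ge0$, partition $K$ into at most $2^{2^nk}$ cells, each of which is mapped by $v$ into a ball of radius $\rho_n$. For $n=0$ use the single cell $K$. Let $P_n(x)$ be the cell that contains $x$, and define the lower envelope $\beta^n(x)\in\mathbb{R}^m$ by
\[
\beta^n_j(x)=\inf_{y\in P_n(x)}\beta_j(y).
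\]
Then $\beta^0=0$ because $0\in K$. For $y\in P_n(x)$, the numbers $a=\|v_j(x)\|_2$ and $b=\|v_j(y)\|_2$ satisfy $a^2-b^2\le2a(a-b)\le4\rho_na$. Hence
\begin{equation}\label{below}
0\le\beta_j(x)-\beta_j^n(x)\le4\rho_n\|v_j(x)\|_2 .
\end{equation}
Put $h^n=\beta^{n+1}-\beta^n$. By \eqref{below} at the levels $n$ and $n+1$, we have $|h^n_j(x)|\le4\rho_n\|v_j(x)\|_2$. Also $\beta^n(x)\to\beta(x)$. Thus
\[
\beta(x)=\sum_{n\ge0}h^n(x),\qquad\|h^n(x)\|_2\le4\rho_nR(x),
\]
and therefore
\[
W\le4\sum_{n\ge0}\rho_nZ_n,\qquad\text{where}\quad Z_n=\max_{h\in h^n(K)}\frac{|\langle\eps,h\rangle|}{\|h\|_2}.
\]
The vector $h^n(x)$ is determined by the two cells $P_n(x)$ and $P_{n+1}(x)$. So $h^n(K)$ has at most $2^{r}$ elements, where $r=3\cdot2^nk\ge2k$. Bounding the maximum of the $r$-th powers by their sum and using \eqref{khin}, we get $\|Z_n\|_{L_{2k}}\le\|Z_n\|_{L_r}\le2\sqrt r$. Since $8\sqrt3<14$, it follows that
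\[
\|W\|_{L_{2k}}\le14\sum_{n\ge0}\sqrt{2^nk}\,\rho_n .
\]
The term with $n=0$ is $\sqrt k\,\|v\|$. For $n\ge1$, monotonicity of the entropy numbers gives
\[
\sqrt{2^nk}\,\rho_n\le2\sum_{2^{n-1}k<l\le2^nk}\frac{e_l(v)}{\sqrt l},
\]
so these terms add up to at most $2\,\E_{2,1}(v)$.
\end{proof}

Next we let the maps be random and show that $W$ controls the deviation of $R$.

\begin{prop}\label{deviation}
Let $v_1,\dots,v_m$ be independent, $0<\zeta<1$ and $k=\lceil\ln(\zeta^{-1})\rceil$. Suppose that $E=\|\E_{2,1}(v)\|_{L_{2k}}$ is finite, and let $B=(\ez\|v\|^{2k})^{1/2k}$. Then with probability at least $1-\zeta$,
\[
\Delta:=\sup_{x\in K}\big|R(x)-(\ez R(x)^2)^{1/2}\big|\le56\big(3E+B\sqrt{\ln(\zeta^{-1})}\big).
\]
\end{prop}

\begin{proof}
Let $v'$ be an independent copy of $v$, and let $\ez'$ be the expectation over $v'$. Define $\beta'$, $R'$ and $W'$ from $v'$, using the same signs $\eps$. For fixed $v$ the number $R(x)$ is a nonnegative constant, so the triangle inequality in $L_2$ gives
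\[
\big|R(x)-(\ez'R'(x)^2)^{1/2}\big|\le\big(\ez'|R(x)-R'(x)|^2\big)^{1/2}.
\]
Moreover,
\[
|R(x)-R'(x)|=\frac{|R(x)^2-R'(x)^2|}{R(x)+R'(x)}
\le D:=\sup_{y\in K}\frac{\big|\sum_j(\beta_j(y)-\beta_j'(y))\big|}{\big(\sum_j(\beta_j(y)+\beta_j'(y))\big)^{1/2}} .
\]
Hence $\Delta^{2k}\le(\ez'D^2)^k\le\ez'D^{2k}$.

Now exchange $v_j$ and $v_j'$ whenever $\eps_j=-1$. This preserves the joint law of $(v,v')$. In the definition of $D$, it leaves the denominator unchanged and turns the numerator into $|\langle\eps,\beta(y)-\beta'(y)\rangle|$. The denominator is at least $\max(R(y),R'(y))$, so after the exchange the supremum is at most $W+W'$. Applying Lemma~\ref{envelope} conditionally on $v$, we obtain
\[
\|\Delta\|_{L_{2k}}\le\|D\|_{L_{2k}}\le2\|W\|_{L_{2k}}\le28(\sqrt k\,B+2E)
\le28\big(3E+B\sqrt{\ln(\zeta^{-1})}\big).
\]
The last step uses $\sqrt k\le1+\sqrt{\ln(\zeta^{-1})}$ and $B\le E$. By Markov's inequality, $\Delta$ exceeds twice this bound with probability at most $4^{-k}\le\zeta$.
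\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\tau=\delta\sqrt{m/s}$. In the notation of Proposition~\ref{deviation}, \eqref{type} and \eqref{cond1} give $E\le\tau/c$, and \eqref{cond2} gives $B\sqrt{\ln(\zeta^{-1})}\le\tau/\sqrt c$. So with probability at least $1-\zeta$,
\[
\Delta\le56\big(3/c+1/\sqrt c\,\big)\tau\le\tau/3 .
\]
Since $R(x)=\sqrt m\,\|Ax\|_2$ and $\ez R(x)^2=m\langle x,\Phi x\rangle$, this is \eqref{normdev} by homogeneity. If $x\in K_s$, then $\|x\|_X\le\sqrt s$ and $\langle x,\Phi x\rangle\le1$. Thus \eqref{normdev} implies
\[
\Big|\|Ax\|_2^2-\langle x,\Phi x\rangle\Big|\le\frac\delta3\Big(2+\frac\delta3\Big)\le\max(\delta,\delta^2).\qedhere
\]
\end{proof}

\section{RIP for group structured measurements}\label{sec:group}

We conclude with the example from the introduction. An affine representation $\sigma$ assigns to each $g\in G$ an isometry of $\ell_2^N$ and is multiplicative up to scalars of modulus one. It is isotropic if a Haar distributed $g$ satisfies
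\[
\ez\,\sigma(g)^*T\sigma(g)=\frac{\mathrm{tr}(T)}{N}\,\mathrm{Id}
\]
for every operator $T$ on $\ell_2^N$.

\begin{proof}[Proof of Theorem~\ref{group}]
Let $v_j=u\sigma(g_j)$. Isotropy with $T=u^*u$ gives $\ez R(x)^2=m\|x\|_2^2$. The invariance of $K$ gives $\|v_j\|=\|u\|$, so that $B=\|u\|$ and $E\le L\|u\|$. Now apply Proposition~\ref{deviation}, divide by $\sqrt m$ and use homogeneity.
\end{proof}

\begin{rem}{\rm
Estimating $L$ for a given set $K$ is a separate, deterministic problem, and it plays no part in the proof of Theorem~\ref{main}. The estimates in \cite[Section~3]{JL} give
\[
L\le C\sqrt{(1+\ln M)(1+\ln m)}\,(1+\ln md)
\]
when $K$ is the absolute convex hull of $M$ points. They give $L\le C\,T_2(X^*)^3(1+\ln m)^{3/2}$ when $d=1$. Here $T_2(X^*)$ is the type $2$ constant of $X^*$ and $C$ is a numerical constant. With these values, Theorem~\ref{group} yields the RIP for polytopes and for duals of type $2$ spaces at all sparsity levels simultaneously.}
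\end{rem}

\end{document}
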